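# The LOCC Entanglement Cost Bounds the Overhead of Knitting Time-Sliced Hamiltonian Dynamics and Weak Gates, Independently of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuit knitting replaces a nonlocal gate by sampling over local operations. Jing, Zhu and Wang asked whether its regularized overhead $\gamma^\infty$ is always at least $e^{E_C}$, where $E_C$ is the asymptotic LOCC entanglement cost in nats. We prove this in two regimes, in every finite dimension and even when the sampling may use PPT operations. First, for every bipartite Hamiltonian, cutting the evolution into time slices that are knitted separately has overhead at least $\exp(\frac4\pi E_C)$ in the limit of fine slicing. Second, $\gamma^\infty\ge e^{E_C}$ holds for every unitary with $\gamma^\infty\le1.005$ and for every tensor product of such unitaries. For arbitrary unitaries we prove the weaker dimension-free bound $E_C(U)\le\frac{\pi^2}{4}\sqrt{\gamma^\infty(U)+\gamma^\infty(U^\dagger)}$; the exponential inequality remains open for them. The results come from an interactive protocol that simulates any bipartite Hamiltonian at an entanglement rate bounded by a convex program.

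## I. Introduction

Two quantum processors can simulate a joint gate in two ways. They can consume entanglement, using local operations and classical communication (LOCC). Alternatively, they can sample from a quasiprobability decomposition and pay with extra runs, which is known as circuit knitting [1–4]. A leading use of knitting is the simulation of Hamiltonian dynamics across a cut [4].

Jing, Zhu and Wang [1] bounded the regularized knitting overhead from below by the exponential of entanglement costs under relaxations of LOCC, namely separability-preserving and PPT operations. Their stated aim was the same bound for the cost that two laboratories actually pay:

$$\gamma^\infty_{\rm LOCC}\ \ge\ e^{E_C}.\tag{1}$$

They gave an argument for bicovariant channels and left the general case open.

To prove (1), one must build an LOCC protocol as cheap as the sampling exponent. The published protocols for weak interactions fall short in two respects.

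The first is the constant. For $e^{-i\theta Z\otimes Z}$ one has $\log_2\gamma^\infty=\log_2(1+\sin2\theta)\approx2.89\,\theta$ [3,4]. The protocol of Cirac, Dür, Kraus and Lewenstein uses about $5.98\,\theta$ ebits [5], and its refinements [6] do not close this gap. A recent deterministic protocol [7] uses order $\theta\log(1/\theta)$ ebits.

The second is the dimension. Simulating $H=\sum_mX_m\otimes Y_m$ one term at a time, as in [5,8], costs of order $\sum_m\|X_m\|\|Y_m\|$ per unit time. This can exceed the sampling rate that we establish below by an unbounded factor (Remark 1).

### A. Summary of results

We attach to each finite-dimensional bipartite Hamiltonian a number $\nu(H)$, given by a convex program, and prove

$$E_C(e^{-iTH})\le\frac\pi2\,T\,\nu(H),\qquad \liminf_{r\to\infty}\gamma^\infty_{\rm PPT}(e^{-iTH/r})^{\,r}\ge e^{2T\nu(H)}.$$

So (1) holds for time-sliced knitting, with the larger exponent $\frac4\pi E_C$. We then show that a unitary with small overhead is, up to local unitaries, the evolution of a Hamiltonian with small $\nu$. This gives (1) for all unitaries with $\gamma^\infty_{\rm PPT}\le1.005$ and for their tensor products. No constant depends on the dimension.

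Several ingredients come from earlier work. Compressing an interactive protocol by state merging [9] follows Touchette's treatment of quantum information cost [10]. Producing a phase by displacing oscillators goes back to geometric phase gates [11]. The Haagerup norm is standard [12], and the balancing in Lemma 1(b) is modelled on the operator-space Grothendieck theorem [13].

Sec. II fixes definitions, Sec. III treats Hamiltonians, Sec. IV treats gates, and Sec. V concludes. The longer proofs are in the appendices.

## II. Preliminaries

The input systems $A$ and $B$ are finite-dimensional. Entropies and costs are in nats.

### A. Simulation of bipartite gates

*Simulation by sampling.* For $\mathcal F\in\{{\rm LOCC,SEP,PPT}\}$, let $\gamma_{\mathcal F}(U)$ be the infimum of $\sum_j|c_j|$ over decompositions $U(\cdot)U^\dagger=\sum_jc_j\mathcal M_j$ with $\mathcal M_j\in\mathcal F$. Put $\gamma^\infty_{\mathcal F}(U)=\lim_n\gamma_{\mathcal F}(U^{\otimes n})^{1/n}$. We write $\gamma^\infty=\gamma^\infty_{\rm PPT}$. This is the smallest of the three, so our lower bounds hold for all of them.

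*Simulation with entanglement.* For an isometry $V$ between b, finite-dimensional bipartite systems, $E_C(V)$ is the infimum of the rates $R$ at which LOCC implements $V^{\otimes n}$ from a maximally entangled state of Schmidt rank at most $e^{nR}$, with diamond-norm error tending to zero. Any finite number of rounds is allowed. The cost is subadditive under composition and tensor products. Moreover, for unitaries $W$,

$$E_C(W)\to0\quad\text{as }W\to I\text{ in a fixed dimension}.\tag{2}$$

Indeed, by the inverse function theorem, $W$ is a product of a bounded number of gates $e^{-isP\otimes Q}$, with $s$ small and $P,Q$ Hermitian unitaries. Each reduces locally to a small controlled-phase gate. Such a gate can be implemented exactly from a pure state of vanishing entropy [7], and that state can be obtained by entanglement dilution.

### B. Two measures of interaction strength

Let $\|\phi\|_S$ be the sum of the Schmidt coefficients of a bipartite vector. Let $\alpha\in AR_A$ and $\beta\in BR_B$ range over unit vectors, with $R_A,R_B$ local reference systems, and write $\alpha^\perp=I-|\alpha\rangle\langle\alpha|$. Define

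$$h(K)=\max_{\alpha,\beta}\|K(\alpha\otimes\beta)\|_S,\qquad \nu(H)=\max_{\alpha,\beta}\|(\alpha^\perp\otimes\beta^\perp)H(\alpha\otimes\beta)\|_S .$$

Clearly $\nu\le h$, and $\nu$ ignores local terms. For matrices, write $P\cdot G=\sum_{mn}P_{mn}G_{mn}$.

**Lemma 1.**

(a) $h(K)=\inf\|\sum_ma_m^\dagger a_m\|^{1/2}\|\sum_mb_m^\dagger b_m\|^{1/2}$, where the infimum is over all expansions $K=\sum_ma_m\otimes b_m$.

(b) Let $H$ be Hermitian and $\delta>0$. There are Hermitian $X_m,Y_m$ with $H=\sum_mX_m\otimes Y_m$, and a matrix $P>0$ with $\bar P=P^{-1}$, such that every state satisfies

$$P\cdot G^X+P\cdot G^Y\le2\nu(H)+\delta .$$

Here $G^X_{mn}=\langle X_mX_n\rangle-\langle X_m\rangle\langle X_n\rangle$, and likewise for $G^Y$.

The proof is in Appendix A. By (a), $h$ is a submultiplicative norm, so it dominates the spectral radius.

## III. The sampling cost of Hamiltonian dynamics is bounded by its LOCC entanglement cost

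### A. The sampling rate

**Proposition 2.** Every bipartite unitary satisfies $\gamma^\infty(U)\ge h(U)^2$. If $H$ is Hermitian and $\eta=h(H)\le1$, then

$$h(e^{-iH})\ge\cos\eta+\nu(H)-(e^\eta-1-\eta).\tag{3}$$

*Proof.* Let $\phi=U(\alpha\otimes\beta)$ attain $h(U)$. A decomposition of $U^{\otimes n}$ writes the state $\phi^{\otimes n}$ as $\sum_jc_j\sigma_j$ with PPT states $\sigma_j$. Its partial transpose has trace norm $h(U)^{2n}$, so $\sum_j|c_j|\ge h(U)^{2n}$.

For (3), the pinching inequality for the trace norm gives

$$\|\phi\|_S\ge|\langle\alpha\otimes\beta,\phi\rangle|+\|(\alpha^\perp\otimes\beta^\perp)\phi\|_S .$$

Take $\phi=e^{-iH}(\alpha\otimes\beta)$ with $\alpha,\beta$ attaining $\nu(H)$. The first term is at least $\cos\eta$, because $\|H\|\le\eta$. For the second, use $h(e^{-iH}-I+iH)\le e^\eta-1-\eta$. ∎

### B. The entanglement rate

**Theorem 3.** For every Hermitian $H$ on a finite-dimensional bipartite system and every $T\ge0$,

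$$E_C(e^{-iTH})\le\frac\pi2\,T\,\nu(H).$$

Consequently,

$$\liminf_{r\to\infty}\gamma^\infty(e^{-iTH/r})^{\,r}\ \ge\ e^{2T\nu(H)}\ \ge\ \exp\Big(\frac4\pi E_C(e^{-iTH})\Big).$$

The proof has three ingredients.

A *protocol* for $U$ is a finite sequence of local isometries and quantum messages. It starts from the input alone, applies $U$ exactly, and leaves its work registers in a fixed pure product state. The work registers may be separable Hilbert spaces, provided each party's entropy stays finite. On input $\rho_{AB}$, define

$${\rm cost}(\rho)=\sum_{\text{messages }C}S(C\,|\,\text{all registers of the receiver}).$$

Each summand is the change in the receiver's entropy, and it is concave in $\rho$.

**Proposition 4.** Every protocol for $U$ satisfies $E_C(U)\le\max_\rho{\rm cost}(\rho)$.

The proof is in Appendix B. It is essential that the maximum stands outside the sum, because we will use cancellations between different terms of $H$.

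Next, let $X$ on $A$ and $Y$ on $B$ be Hermitian, and let $\rho$ have full rank. Put $M={\rm Tr}_A[(X\otimes I)\rho]$. In an eigenbasis of $\rho_B$, with eigenvalues $r_j$, define

$$c_B=\sum_{j,k}\left[\frac\pi4\sqrt{r_jr_k}\,|Y_{jk}|^2-\frac\pi4\frac{|M_{jk}|^2}{\sqrt{r_jr_k}}+\frac i2\ln\frac{r_j}{r_k}\;\overline{M_{jk}}\,Y_{jk}\right].\tag{4}$$

The last terms sum to $\dot S_B/2$, where $\dot S_B$ is the rate of change of $S(\rho_B)$ under the Hamiltonian $X\otimes Y$. Define $c_A$ by exchanging the parties, and put $c_{X,Y}(\rho)=c_A+c_B$.

**Proposition 5.** For every $\delta>0$ there are protocols for $e^{-i\theta X\otimes Y}$, $\theta>0$, with the following property. For each full-rank $\rho$, the ratio ${\rm cost}(\rho)/\theta$ converges as $\theta\to0$ to a limit within $\delta$ of $c_{X,Y}(\rho)$.

These protocols are built in Appendix C and analysed in Appendix D. The third ingredient removes the dependence on dimension.

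**Lemma 6.** Let $X_m,Y_m$ be Hermitian, and let $P>0$ satisfy $\bar P=P^{-1}$. For every full-rank $\rho$,

$$\sum_mc_{X_m,Y_m}(\rho)\le\frac\pi4\big(P\cdot G^X+P\cdot G^Y\big).$$

*Proof.* Replacing $X$ by $X+sI$ replaces $M$ by $M+s\rho_B$. This adds $\frac\pi4(2s\langle X\rangle+s^2)$ to $c_A$ and subtracts the same amount from $c_B$. The same holds for $Y$ with the parties exchanged. We may therefore assume that all $X_m,Y_m$ have mean zero.

Put $L=\ln P$, so that $L^T=\bar L=-L$. For fixed $j,k$, collect the matrix elements of the $Y_m$ and $M_m$ into vectors $\mathbf Y_{jk}$ and $\mathbf M_{jk}$ indexed by $m$. Set

$$\Xi_B={\rm Re}\sum_{jk}i\langle\mathbf M_{jk},L\mathbf Y_{jk}\rangle=i\sum_{mn}L_{mn}\langle X_m\otimes Y_n\rangle .$$

Exchanging the parties gives $\Xi_A=-\Xi_B$, because $L$ is antisymmetric.

Write $g=\sqrt{r_jr_k}$ and $Z=\frac12\ln(r_j/r_k)-L$. The $(j,k)$ term of $\sum_mc_B-\Xi_B$ is

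$$\frac{\pi g}4|\mathbf Y|^2-\frac{\pi}{4g}|\mathbf M|^2+{\rm Re}\,i\langle\mathbf M,Z\mathbf Y\rangle\ \le\ \frac{\pi g}4\Big\langle\mathbf Y,\Big(1+\frac{4Z^2}{\pi^2}\Big)\mathbf Y\Big\rangle\ \le\ \frac{\pi g}4\langle\mathbf Y,\cosh(Z)\mathbf Y\rangle .$$

The first step maximizes over $\mathbf M$, and the second uses $\pi^2\ge8$.

Now $g\cosh Z=\frac12(r_jP^{-1}+r_kP)$. Since $P^{-1}=P^T$,

$$\sum_{jk}r_k\langle\mathbf Y_{jk},P\mathbf Y_{jk}\rangle=\sum_{jk}r_j\langle\mathbf Y_{jk},P^{-1}\mathbf Y_{jk}\rangle=P\cdot G^Y .$$

Hence $\sum_mc_B-\Xi_B\le\frac\pi4P\cdot G^Y$. Add the same inequality for $A$. ∎

*Proof of Theorem 3.* Fix $\delta>0$ and take the expansion from Lemma 1(b). Run the protocols of Proposition 5 for its terms one after another, with tolerances summing to $\delta$. This implements $U_\theta=\prod_me^{-i\theta X_m\otimes Y_m}$. Let $F_\theta={\rm cost}/\theta$.

Concave functions that converge pointwise to finite limits on a relatively open convex set converge uniformly on its compact subsets [14, Thm. 10.8]. The input to each stage tends to $\rho$ as $\theta\to0$. So $F_\theta$ converges locally uniformly on the full-rank states. By Lemma 6, the limit is at most $\frac\pi2\nu(H)+2\delta$.

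Let $\tau$ be maximally mixed and $0<p<1$. For any state $\rho$, concavity gives

$$(1-p)F_\theta(\rho)\le F_\theta\big((1-p)\rho+p\tau\big)-pF_\theta(\tau).$$

Maximize over $\rho$, let $\theta\to0$, and then let $p\to0$. Proposition 4 yields

$$\limsup_{\theta\to0}E_C(U_\theta)/\theta\le\tfrac\pi2\nu(H)+2\delta .$$

Since $U_\theta^{\lfloor T/\theta\rfloor}\to e^{-iTH}$, subadditivity and (2) prove the first claim. The second follows because Proposition 2 gives $\gamma^\infty(e^{-itH})\ge1+2t\nu(H)-O(t^2)$. ∎

**Remark 1.** Take $H=\sum_{j=1}^d|0\rangle\langle j|\otimes|j\rangle\langle0|+{\rm h.c.}$ Lemma 1(a) gives $\nu(H)\le2\sqrt d$. The bilinear form $(X,Y)\mapsto\sum_{j=1}^dX_{0j}Y_{j0}$ is bounded by $\|X\|\|Y\|$ and takes the value $d$ on $H$. So every expansion has $\sum_m\|X_m\|\|Y_m\|\ge d$, and a bound proportional to this sum cannot give Theorem 3.

**Remark 2.** The interaction $Z\otimes Z$ can generate $1.9123$ ebits per unit time [15], while $\ln\gamma^\infty(e^{-itZ\otimes Z})=2t+O(t^2)$. The constant $4/\pi\approx1.27$ in Theorem 3 therefore cannot be raised above $1.51$.

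## IV. Limitations of knitting unitary gates

### A. Weak gates and their parallel cutting

The next theorem assumes nothing about how the gate was generated.

**Theorem 7.** Let $U$ be a bipartite unitary of any finite dimension with $\gamma^\infty(U)\le1.005$. Put $x=2\ln h(U)$, so that $x\le\ln\gamma^\infty(U)$. Then

$$E_C(U)\le\frac\pi4\,x\,(1+50x)\le x .$$

In particular, $U$ satisfies (1).

The proof is in Appendix E. The conclusion survives joint cutting of any number of such gates, however large their total overhead.

**Corollary 8.** If $U=\bigotimes_iU_i$ and $\gamma^\infty(U_i)\le1.005$ for each $i$, then $\gamma^\infty(U)\ge e^{E_C(U)}$.

*Proof.* Product inputs show that $h(U)\ge\prod_ih(U_i)$. Hence $\ln\gamma^\infty(U)\ge\sum_i2\ln h(U_i)\ge\sum_iE_C(U_i)\ge E_C(U)$. ∎

### B. Arbitrary gates

**Corollary 9.** Every finite-dimensional bipartite unitary satisfies

$$E_C(U)\le\frac{\pi^2}4\sqrt{\gamma^\infty(U)+\gamma^\infty(U^\dagger)} .$$

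*Proof.* Give Alice an extra qubit and put $H=|1\rangle\langle0|\otimes U+|0\rangle\langle1|\otimes U^\dagger$. Then $e^{-i\pi H/2}=-iH$, which applies $U$ when the qubit starts in $|0\rangle$.

Expand $U$ and $U^\dagger$ as in Lemma 1(a), each scaled so that $\sum a_m^\dagger a_m\le I$. In the resulting expansion of $H$, Alice's two sums have orthogonal supports. So $\nu(H)^2\le h(H)^2\le h(U)^2+h(U^\dagger)^2$. Apply Theorem 3 and Proposition 2. ∎

## V. Concluding remarks

For finely sliced Hamiltonian dynamics and for weak gates, the knitting overhead is at least the exponential of the entanglement needed to perform the operation by LOCC. The bound is independent of the dimension and persists when the sampling uses PPT operations.

We have not proved (1) for a general unitary that is cut in one piece. Such a cut can be cheaper than cutting its slices, and Corollary 9 is then exponentially weaker than (1). The threshold $1.005$ has not been optimized. Our protocols are asymptotic and use many rounds, and their behaviour at finite block length remains to be studied.

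## Appendix A: Proof of Lemma 1

Let $\phi=\sum_m\xi_m\otimes\eta_m$, and let $G,G'$ be the Gram matrices of the two families. Alberti's formula for the fidelity [16] gives

$$\|\phi\|_S=\big\|\sqrt G\sqrt{G'^T}\big\|_1=\inf_{P>0}\tfrac12\big(P\cdot G+\bar P^{-1}\cdot G'\big).\tag{A1}$$

(a) For any expansion, Cauchy–Schwarz bounds $h(K)$ by the stated product. Conversely, fix an expansion and apply (A1) with $\xi_m=a_m\alpha$ and $\eta_m=b_m\beta$. The objective is convex in $P$ and affine in the marginals of $\alpha,\beta$ on $A,B$. Sion's minimax theorem exchanges the maximum and the infimum. Writing $P=Z^\dagger Z$, the families $Za$ and $Z^{-T}b$ give expansions that approach $h(K)$.

(b) Start from any Hermitian expansion. Use $\xi_m=\alpha^\perp X_m\alpha$ and $\eta_m=\beta^\perp Y_m\beta$, whose Gram matrices are $G^X$ and $G^Y$. The objective is now concave in the marginals, so

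$$2\nu(H)=\inf_{P>0}\Big[\max_{\rho_A}P\cdot G^X+\max_{\rho_B}\bar P^{-1}\cdot G^Y\Big].$$

This is the convex program for $\nu$. Choose $P$ within $\delta$ of the infimum.

The matrix geometric mean $Q=P\#\bar P$ is real and positive definite. Replace the families $X,Y$ by $Q^{1/2}X,\,Q^{-1/2}Y$, and replace $P$ by $Q^{-1/2}PQ^{-1/2}$. This preserves $H$, Hermiticity and the objective. The new matrix satisfies $P\#\bar P=I$, which means $\bar P=P^{-1}$. ∎

## Appendix B: Proof of Proposition 4

In Steps 1 and 2 the protocol is finite-dimensional and implements an arbitrary isometry $V$. Let $S_t(\rho)$ be the cost of message $t$, and let $d=\dim AB$.

**Step 1: $E_C(V)\le\sum_t\max_\rho S_t(\rho)$.** We follow the method of [17], using four known results.

1. *Postselection* [18]. A permutation-covariant difference of channels on $n$ inputs has diamond norm at most $(n+1)^{d^2-1}$ times its trace-norm error on a purification of $\zeta=\int\rho^{\otimes n}d\rho$.
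2. *One-shot merging* [19]. LOCC can transfer a register $C$ of a known state to the holder of $D$ with error $\delta$, preserving all correlations. The net entanglement cost, which may be negative, is at most $H_{\max}^{\delta^2/13}(C|D)+O(\ln(1/\delta))$.
3. *Mixtures* [20]. The smooth max-entropy of a mixture of $k$ states exceeds the largest of theirs by at most $\ln k$.
4. *Equipartition* [21]. On $n$ independent copies, $H^\delta_{\max}(C^n|D^n)\le nS(C|D)+O(\sqrt{n\ln(1/\delta)})$, uniformly in the state.

By Carathéodory's theorem, $\zeta$ is a mixture of polynomially many states $\rho^{\otimes n}$. Merge the $n$ copies of message $t$ on input $\zeta$, with $\delta=n^{-d^2}$, and symmetrize with a shared random permutation. This transfers the message on all inputs with vanishing error, at net cost $n\max_\rho S_t+o(n)$. The errors of different messages add.

The parties may have to borrow $O(n)$ ebits, which are returned at the end. Reusing them over many successive batches makes their rate negligible.

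**Step 2: moving the maximum outside.** Let $c>\max_\rho\sum_tS_t(\rho)$. Each $S_t$ is the infimum of its affine majorants. By minimax there are Hermitian $N_t$ with

$$S_t(\rho)\le{\rm Tr}\,\rho N_t,\qquad\sum_tN_t=cI .$$

Fix an informationally complete POVM $\{E_e\}$ on $AB$. Choose real numbers $n_t(e)$ with $\sum_en_t(e)E_e=N_t$ and $\sum_tn_t(e)=c$.

Consider the following coherent protocol on $m+1$ inputs.

1. Alice prepares a uniform superposition of indices $i$ and sends a copy of $i$.
2. Bob sends his share of input $i$. Alice measures this input coherently with $\{E_e\}$ and sends a copy of $e$.
3. They create a pool of $k_0$ ebits, with $k_0$ large enough for the next step.
4. They run the given protocol on the other $m$ inputs. Together with message $t$, the sender changes the size of the pool to
$$k_0-\Big\lfloor\frac m{\ln2}\sum_{s\le t}n_s(e)\Big\rfloor,$$
by sending halves of new pairs or halves of old ones.
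5. They dismantle the pool, whose size no longer depends on $e$. They undo the measurement, Alice applies $V$ to input $i$ and sends Bob his share, and they erase $i$.

This implements $V^{\otimes(m+1)}$ exactly. Creating and dismantling the pool costs at most $mc$. The remaining messages outside item 4 cost $O(\ln m)$.

During item 4, both parties hold copies of $(i,e)$, so conditional entropies are averages over $(i,e)$. Let $\rho_j$ be the marginals of an arbitrary input. By subadditivity of conditional entropy, message $t$ costs at most

$$\mathbb E_i\Big[\sum_{j\ne i}{\rm Tr}\,\rho_jN_t-m\,{\rm Tr}\,\rho_iN_t\Big]+O(1)=O(1).$$

Step 1 gives $(m+1)E_C(V)\le mc+O(\ln m)$. Hence $E_C(V)\le c$.

**Step 3: infinite-dimensional work registers.** Append a last message in which Alice sends Bob all her work registers. It costs nothing. Let $R$ purify the input, and let $S_A,S_B$ be the entropies of the two parties. Since $I(R:{\rm Bob})=S(R)+S_B-S_A$,

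$${\rm cost}=\tfrac12\sum_t\big|\Delta_tI(R:{\rm Bob})\big|+\tfrac12\big[S_A+S_B\big]^{\rm final}_{\rm initial}.\tag{B1}$$

Approximate the local isometries in norm, one after another, by isometries between tensor products of finite-dimensional subspaces. This is possible because the input is finite-dimensional.

The Alicki–Fannes–Winter inequality [22] makes $I(R:{\rm Bob})$ uniformly continuous, with a modulus that depends only on $\dim R$. The final entropies are $S(A)$ and $S(AR)$, which are also uniformly continuous. So by (B1) the costs converge uniformly in $\rho$.

The truncated protocol implements an isometry $V'$ close to $U\otimes|0\rangle$, with the work register held by Bob. He can compress this register to dimension $d^2+1$. Then $WV'=U\otimes|0\rangle$ for some unitary $W$ close to $I$ in a fixed dimension. Thus $E_C(U)\le E_C(V')+E_C(W)$, and Step 2 together with (2) finishes the proof. ∎

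## Appendix C: A protocol for one interaction term

### 1. One message

Let $E=E_A\oplus E_B$ be a finite-dimensional real Euclidean space, where the sum need not be orthogonal. Then $L^2(E)=L^2(E_A)\otimes L^2(E_B)$. Alice can translate wave functions along $E_A$. Bob can multiply them by $e^{i\langle w,\xi\rangle}$ whenever $w\perp E_A$.

All operations below are controlled by the eigenvalues $x$ of $X$ and $y$ of $Y$. For $u,v\in E$, let $[u,v]$ denote the encoding that attaches to the joint eigenspace $(x,y)$ the normalized wave function proportional to

$$\exp\big(iy\langle v,\xi\rangle-\tfrac12|\xi-xu|^2\big).$$

**Lemma 10.** Let $\mathsf T$ be a contraction on $E$ such that

$$\mathsf TE_A\subseteq E_A,\quad \mathsf T^*E_B\subseteq E_B,\quad \mathsf Tu'-u\in E_A,\quad \mathsf T^*v-v'\perp E_A .$$

Then one message from Alice converts $[u,v]$ into $e^{-ixy\langle v,\mathsf Tu'-u\rangle}[u',v']$. One message from Bob performs the inverse.

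*Proof.* Embed $E$ isometrically into $E\oplus E$ by $\iota e=(e,0)$ and $\iota'e=(\mathsf Te,\sqrt{1-\mathsf T^*\mathsf T}\,e)$. Put

$$\tilde E_A=\iota E_A\oplus(\iota E)^\perp,\qquad\tilde E_B=\iota'E_B\oplus(\iota'E)^\perp .$$

Since $\iota^*\iota'=\mathsf T$, the first two hypotheses give $\iota'E_A\subseteq\tilde E_A$ and $\iota E_B\subseteq\tilde E_B$. The whole space equals both $\tilde E_A\oplus\iota E_B$ and $\iota'E_A\oplus\tilde E_B$. With $E_M=\tilde E_A\cap\tilde E_B$, it follows that

$$\tilde E_A=\iota'E_A\oplus E_M,\qquad\tilde E_B=E_M\oplus\iota E_B .$$

Alice adjoins the Gaussian $e^{-|\xi|^2/2}$ on $(\iota E)^\perp$. She translates by $x(\iota'u'-\iota u)\in\tilde E_A$, which produces the stated phase. She then sends $L^2(E_M)$.

Bob multiplies by $e^{iy\langle\iota'v'-\iota v,\xi\rangle}$. This is local because $\iota'v'-\iota v\perp\iota'E_A$. The result is $[u',v']$ on $\iota'E$, times a fixed Gaussian on $(\iota'E)^\perp$ held by Bob. Every step is reversible. ∎

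### 2. Choice of the contraction

Fix $1<q\le2$ and an even integer $N$. For integers $|j|<N$, put $s_j=q^{j+1/2}$ and $\zeta_j=(-1)^js_j$. Let $s_-$ and $s_+$ be the smallest and largest $s_j$. These geometric nodes will approximate a square root, in the spirit of Newman's construction [23]. Define

$$f(\zeta)=\frac{\prod_{j\ \rm odd}(\zeta+s_j)}{\sqrt{s_+}\,\zeta\prod_{j\ \rm even}(\zeta+s_j)}=b_++\frac{b_-}\zeta+\sum_{j\ \rm even}\frac{b_j}{\zeta+s_j},$$

$$g(\zeta)=\frac1{\zeta f(\zeta)}=\sum_{j\ \rm odd}\frac{b_j}{\zeta+s_j}.$$

All the coefficients are positive, because zeros and poles interlace. Also $\sum_{j\ \rm odd}b_j=1/b_+$.

Set $w_j=\sqrt{b_js_jf(s_j)}$ for even $j$ and $w_j=\sqrt{b_js_jg(s_j)}$ for odd $j$. Let $w^{\rm e}$ and $w^{\rm o}$ be the restrictions of the vector $w$ to even and odd indices. Define

$$a_j=\frac{b_j}{w_j},\qquad D_{jk}=\frac{a_ja_k\zeta_j}{\zeta_j+\zeta_k},\qquad \boldsymbol\zeta={\rm diag}(\zeta_j).$$

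Then $D+D^T=aa^T$ and $D\boldsymbol\zeta=\boldsymbol\zeta D^T$. Moreover,

$$Dw^{\rm e}+b_-a+b_+\boldsymbol\zeta a=w^{\rm e},\qquad Dw^{\rm o}=w^{\rm o}.\tag{C1}$$

Indeed, the $j$th entries of the two left-hand sides are $a_j\zeta_jf(\zeta_j)$ and $-a_j\zeta_jg(-\zeta_j)$. Each equals $w_j$ for the matching parity and vanishes for the other.

Let $E$ consist of the vectors $(p_1,t_1;p_2,t_2)$ with $p_i\in\mathbb R^{2N-1}$ and $t_i\in\mathbb R$. Put

$$E_A=\{(p,0;\boldsymbol\zeta p,0)\},\qquad E_B=\{(\boldsymbol\zeta p,t_1;p,t_2)\}.$$

These subspaces are complementary because no $s_j$ equals $1$. Define

$$\mathsf D(p_1,t_1;p_2,t_2)=\big(D^Tp_1+\sqrt2\,t_1a,\ t_1;\ Dp_2+\sqrt2\,t_2a,\ t_2\big),$$

$$u=\big(0,-b_+/\sqrt2;\ w^{\rm e},\,b_-/\sqrt2\big),\qquad v=(w^{\rm o},0;0,0).$$

The quadratic form of $\mathsf D$ is $\frac12\sum_i(a\cdot p_i+\sqrt2\,t_i)^2\ge0$. So $\mathsf T=e^{-t\mathsf D}$ is a contraction for $t>0$. The identity $D\boldsymbol\zeta=\boldsymbol\zeta D^T$ gives $\mathsf DE_A\subseteq E_A$ and $\mathsf D^*E_B\subseteq E_B$. By (C1),

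$$(\mathsf D-1)u=-b_+(a,0;\boldsymbol\zeta a,0)\in E_A,\qquad(\mathsf D^*-1)v\perp E_A,\qquad\langle v,(\mathsf D-1)u\rangle=-1 .$$

It follows that $\langle v,(\mathsf D-1)^ku\rangle=0$ for $k\ge2$. Lemma 10 therefore applies with $u'=e^tu$ and $v'=e^{-t}v$, and $\langle v,\mathsf Tu'-u\rangle=t$. After scaling by $\epsilon$, one message from Alice performs

$$[\epsilon u,\pm\epsilon v]\ \longmapsto\ e^{\mp i\epsilon^2t\,xy}\,[\epsilon e^tu,\pm\epsilon e^{-t}v].\tag{C2}$$

### 3. The protocol

The vector $v$ lives on the odd coordinates and $u$ lives on the others. Two consequences follow. First, the parties can prepare $[\epsilon u,\epsilon v]$ with two messages: Alice prepares the block containing $u$, Bob prepares the block containing $v$, and each sends the other's share. Second, negating the odd coordinates is a local operation that changes $v$ to $-v$ and fixes $u$.

A *cycle* has four steps:

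1. Apply (C2) with the upper signs.
2. Negate the odd coordinates.
3. Apply the inverse of (C2) with the lower signs.
4. Negate the odd coordinates again.

A cycle restores $[\epsilon u,\epsilon v]$ and applies $e^{-2i\epsilon^2tX\otimes Y}$. The protocol prepares the encoding, runs $n$ cycles and undoes the preparation. It implements $e^{-i\theta X\otimes Y}$ exactly, with $\theta=2nt\epsilon^2$.

## Appendix D: Proof of Proposition 5

We fix $q,t,n$ and let $\epsilon\to0$, with $N=N(\epsilon)\to\infty$ chosen below.

### 1. The weights

For $z=-\zeta^2$, let $\varphi(z)=f(\zeta)f(-\zeta)$. Comparing residues gives

$$\varphi(z)=b_+^2+\frac{b_-^2}z+\sum_{j\ \rm even}\frac{2w_j^2}{z+s_j^2},\qquad\frac1{z\varphi(z)}=\sum_{j\ \rm odd}\frac{2w_j^2}{z+s_j^2}.\tag{D1}$$

Grouping the factors of $\varphi^2$ gives

$$z\varphi(z)^2=\Big(1+\frac{s_-^2}z\Big)\Big(1+\frac z{s_+^2}\Big)\prod_{j\ \rm even}\Big(1+\frac{(q-q^{-1})^2zs_j^2}{(z+s_j^2)^2}\Big).$$

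For $z>0$, comparison with an integral bounds $\sum_{j\ \rm even}zs_j^2/(z+s_j^2)^2$ by $\frac14+\frac1{4\ln q}$. So the last product lies in $[1,1+O(\ln q)]$, uniformly in $z$ and $N$.

It follows that $b_-^2=s_-$ and $b_+^2=1/s_+$ tend to zero. Evaluating (D1) at $z=s_j^2$ shows that $w_j^2\le Cs_j$ uniformly in $N$.

Restrict $N$ to a subsequence along which every $w_j$ converges. By dominated convergence, both sums in (D1), formed with the limiting weights, equal $z^{-1/2}(1+O(\ln q))$.

Let $\Lambda(a,b)=(\ln a-\ln b)/(a-b)$. With the limiting weights, define

$$k_{\rm e}(a,b)=\tfrac12\sum_{j\ \rm even}w_j^2\Lambda(s_j^2a,b),$$

and define $k_{\rm o}$ likewise over odd $j$. Since $\Lambda(s^2a,b)=\int_0^\infty\frac{dz}{(z+s^2)(az+b)}$, we have, uniformly in $a,b>0$,

$$k_{\rm e}(a,b),\ k_{\rm o}(a,b)=\frac{\pi}{4\sqrt{ab}}\big(1+O(\ln q)\big).\tag{D2}$$

### 2. The modes

Parametrize the $j$th coordinates of $(p_1,p_2)$ as

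$$\frac{\xi_A(1,\zeta_j)+\xi_B(\zeta_j,1)}{\sqrt{|1-s_j^2|}} .$$

By Mehler's formula, the Gaussian on this plane is a two-mode squeezed vacuum. Each half is the thermal state $\omega_j\propto z_j^{\hat n}$, with $z_j=\min(s_j^2,s_j^{-2})$.

Up to local unitaries, the encoding $[\epsilon\lambda u,\epsilon\mu v]$ consists of the following displacements, each in one quadrature. We call each one a *probe*.

- Bob's half of each even pair moves by $\epsilon\lambda x\,w_j/\sqrt{|1-s_j^2|}$.
- Alice's half of each odd pair moves by $\epsilon\mu y\,w_j/\sqrt{|1-s_j^2|}$.
- Bob's two vacuum modes $t_1,t_2$ move by $\epsilon\lambda x\,b_\pm/\sqrt2$, up to sign.

The probes commute with each other and with $X\otimes Y$.

Adding an even probe changes Bob's state from $\sum_x\sigma^x$ to $\sum_x\sigma^x\otimes W_x\omega_jW_x^\dagger$, where $\sigma^x\ge0$ and $W_x$ is a displacement. His entropy increases by an amount $\Delta$ with

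$$0\le\Delta-S(\omega_j)\le\tfrac12\epsilon^2\lambda^2\|X\|^2w_j^2\Lambda(s_j^2,1).\tag{D3}$$

The lower bound is concavity of conditional entropy. The upper bound follows from subadditivity and $S(\sigma)\le-{\rm Tr}\,\sigma\ln\omega_j$. The same bounds hold for Alice's entropy, which equals the joint entropy of Bob and the reference. Odd probes are symmetric.

Likewise, the vacuum probes change each entropy by at most the entropy of two modes of mean photon number $O(b_+^2+b_-^2)$. We let $N(\epsilon)$ grow fast enough that this is $o(\epsilon^2)$.

### 3. Expansion of the entropies

**Lemma 11.** Fix a full-rank $\rho$ and real $\lambda,\mu,\vartheta$. Apply $e^{-i\epsilon^2\vartheta X\otimes Y}$ and the encoding $[\epsilon\lambda u,\epsilon\mu v]$. Then Bob's entropy is

$$S(\rho_B)+\sum_jS(\omega_j)+\epsilon^2\big(\lambda^2e_B^X+\mu^2e_B^Y+\vartheta\dot S_B\big)+o(\epsilon^2),$$

where

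$$e_B^X=k_{\rm e}(1,1)\langle X^2\rangle-\sum_{jk}|M_{jk}|^2k_{\rm e}(r_j,r_k),$$

$$e_B^Y=k_{\rm o}(1,1)\langle Y^2\rangle-\sum_{jk}r_jr_k|Y_{jk}|^2k_{\rm o}(r_j,r_k).$$

Both coefficients are nonnegative. Alice's entropy has the same expansion with the parties and parities exchanged. If one of the two blocks is absent, its terms are omitted.

*Proof.* By (D3) and $w_j^2\le Cs_j$, the probes with $|j|>J$ contribute at most $C'\epsilon^2\sum_{|j|>J}s_j\Lambda(s_j^2,1)$ beyond their $S(\omega_j)$. This sum tends to zero as $J\to\infty$. So it suffices to treat a fixed finite set of thermal probes. Nonnegativity also follows from (D3).

Let $Q_y$ be the spectral projections of $Y$, and let $\rho_B^x$ be Bob's unnormalized state given $X=x$. His state is

$$\sigma_\epsilon=\sum_{x,y,y'}e^{-i\epsilon^2\vartheta x(y-y')}\,Q_y\rho_B^xQ_{y'}\otimes W_x\omega_{\rm e}W_x^\dagger\otimes\omega_{\rm o}^{1/2}W'_{y-y'}\omega_{\rm o}^{1/2},$$

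where $W,W'$ are displacements of size $O(\epsilon)$. We use

$$S(\sigma_\epsilon)=-{\rm Tr}\,\sigma_\epsilon\ln\sigma_0-D(\sigma_\epsilon\|\sigma_0).$$

Put $K_\epsilon=(\sigma_\epsilon-\sigma_0)\sigma_0^{-1/2}$. Conjugating a displacement by $\omega^{1/2}$ gives the exponential of a complex linear form in the quadratures, and thermal states have all such exponential moments. Hence $K_\epsilon/\epsilon$ converges in Hilbert–Schmidt norm to $\dot\sigma\sigma_0^{-1/2}$, where $\dot\sigma$ is the first-order term of $\sigma_\epsilon$.

Petz's resolvent formula [24], recently applied to quantum information cost in [25], reads

$$D(\sigma_\epsilon\|\sigma_0)=\int_0^\infty\frac{z\,dz}{(1+z)^2}\big\langle K_\epsilon,(z+\Delta_\epsilon)^{-1}K_\epsilon\big\rangle,\qquad\Delta_\epsilon K=\sigma_\epsilon K\sigma_0^{-1}.$$

The resolvents are bounded by $1/z$. They converge strongly, since they converge in norm on each eigenspace of right multiplication by $\sigma_0$. Dominated convergence gives

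$$D(\sigma_\epsilon\|\sigma_0)=\frac{\epsilon^2}2\sum_{a,b}|\dot\sigma_{ab}|^2\Lambda(\sigma_a,\sigma_b)+o(\epsilon^2),\tag{D4}$$

where the $\sigma_a$ are the eigenvalues of $\sigma_0$.

Each probe contributes to $\dot\sigma$ only matrix elements that change its own photon number by one. So (D4) is a sum over probes. The term $-{\rm Tr}\,\sigma_\epsilon\ln\sigma_0$ depends only on the marginals on $B$ and on single modes. To second order it is also a sum over probes, plus $\epsilon^2\vartheta\dot S_B$. It remains to evaluate one probe.

Take an even probe with parameters $s,w,z$, thermal weights $\omega_n$ and annihilation operator $\hat b$. Put $\alpha^2=w^2/(2|1-s^2|)$. Then, up to sign, $\dot\sigma=\alpha M\otimes[\hat b^\dagger-\hat b,\omega]$. Its entry between $(j,n+1)$ and $(k,n)$ has modulus

$$\alpha|M_{jk}|\sqrt{n+1}\,(1-z)\,\omega_n .$$

Since $\sum_n(n+1)\omega_n=1/(1-z)$, the probe contributes

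$$\frac{w^2}2\Big[\Lambda(s^2,1)\langle X^2\rangle-\sum_{jk}|M_{jk}|^2\Lambda(s^2r_j,r_k)\Big].\tag{D5}$$

For $s>1$ this uses the homogeneity of $\Lambda$ and the exchange $j\leftrightarrow k$.

For an odd probe, compute the entropy of the complementary system, which consists of $A$, the reference and the displaced half. Formula (D5) applies there with $Y$ in place of $X$. In the Schmidt basis, $M_{jk}$ becomes $\sqrt{r_jr_k}\,Y_{kj}$. Summing over the probes proves the lemma. ∎

### 4. The total cost

Put $J_X=e_B^X-e_A^X$ and $J_Y=e_A^Y-e_B^Y$. Each message costs the change in the receiver's entropy, so Lemma 11 gives the following, up to $o(\epsilon^2)$.

- The preparation and its reversal together cost $\epsilon^2(J_X+J_Y)$. The terms $S(\omega_j)$ cancel.
- Each cycle costs $\epsilon^2\big[(e^{2t}-1)J_X+(1-e^{-2t})J_Y+t(\dot S_A+\dot S_B)\big]$.

Dividing by $\theta=2nt\epsilon^2$,

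$$\lim_{\theta\to0}\frac{{\rm cost}(\rho)}\theta=\frac{1+n(e^{2t}-1)}{2nt}J_X+\frac{1+n(1-e^{-2t})}{2nt}J_Y+\frac{\dot S_A+\dot S_B}2 .$$

If the first two fractions are replaced by $1$ and the kernels by $\pi/(4\sqrt{ab})$, this is exactly $c_{X,Y}(\rho)$.

Because the coefficients in Lemma 11 are nonnegative, every sum appearing in them is $O(\|X\|^2+\|Y\|^2)$. By (D2), the error of the replacement is

$$O\big(\ln q+t+1/(nt)\big)\,\big(\|X\|^2+\|Y\|^2\big),$$

uniformly in $\rho$. Choose $q$ close to $1$, then $t$ small, then $n$ large. ∎

## Appendix E: Proof of Theorem 7

We have $x\le0.005$. Choose $\mu=1+\epsilon>h(U)$ with $\epsilon\le0.003$. By Lemma 1(a),

$$U=\sum_{m\ge0}a_m\otimes b_m,\qquad\sum a_m^\dagger a_m\le\mu,\qquad\sum b_m^\dagger b_m\le\mu .$$

**Alice's leading operator.** Fix a unit vector $\beta_0$ of $B$. After a unitary change of the index $m$, the vectors $b_m\beta_0$ are orthogonal, with squared norms $g_0\ge g_1\ge\cdots$.

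For a unit vector $\alpha$ of $A$, put $p=\|a_0\alpha\|^2$. Unitarity gives

$$1\le g_0p+g_1(\mu-p),\qquad g_0+g_1\le\mu .$$

If $p<\mu/2$, the right-hand side of the first inequality is at most $\mu^2/2<1$. So $p\ge\mu/2$, and then it is at most $\mu p$. Therefore

$$a_0^\dagger a_0\ge1/\mu,\qquad\sum_{m\ge1}a_m^\dagger a_m\le\mu-1/\mu\le2\epsilon .$$

**Bob's leading operator.** For unit vectors $\alpha,\beta$, define angles in $[0,\pi/2]$ by

$$\cos\chi=1/\mu,\qquad\|a_0\alpha\|^2=\mu\cos^2\chi_A,\qquad\|b_0\beta\|^2=\mu\cos^2\chi_B .$$

We have just shown that $\chi_A\le\chi$. The triangle inequality and Cauchy–Schwarz give

$$1=\|U(\alpha\otimes\beta)\|\le\mu\cos(\chi_A-\chi_B),$$

so $\chi_B\le2\chi$. Since $\mu\sin^22\chi\le4(\mu-1/\mu)\le8\epsilon$,

$$b_0^\dagger b_0\ge1-7\epsilon,\qquad\sum_{m\ge1}b_m^\dagger b_m\le8\epsilon .$$

**A small generator.** Let $V,W$ be the unitary polar factors of $a_0,b_0$. Then $\|a_0-V\|\le\epsilon/2$ and $\|b_0-W\|\le4\epsilon$. Also $h(\sum_{m\ge1}a_m\otimes b_m)\le4\epsilon$. Hence

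$$(V\otimes W)^\dagger U=I+K,\qquad h(K)\le9\epsilon .$$

The power series $H=i\ln(I+K)$ converges in the submultiplicative norm $h$. It defines a Hermitian operator, because $I+K$ is unitary with spectrum near $1$. Its norm satisfies

$$\eta=h(H)\le-\ln(1-9\epsilon)\le9.25\,\epsilon .$$

Since $h(e^{-iH})=h(U)<1+\epsilon$, inequality (3) gives

$$\nu(H)\le\epsilon+1.01\,\eta^2\le\epsilon+90\epsilon^2 .$$

Theorem 3 now yields $E_C(U)\le\frac\pi2(\epsilon+90\epsilon^2)$. Let $\epsilon$ decrease to $e^{x/2}-1\le\frac x2(1+x)$. For $x\le0.005$ this gives

$$E_C(U)\le\tfrac\pi4\,x\,(1+50x)\le x .\qquad∎$$
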